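# Combinatorial Sleeping Bandits with Shared Contexts and Fairness Constraints: The Long-Run Regret–Backlog Tradeoff

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a combinatorial sleeping bandit with fairness constraints, a learner plays at most $m$ of $N$ arms per round and owes each arm a minimum share of the rounds. Virtual queues record the shortfalls. When the contextual algorithm CLFC guarantees a total backlog $B$, its guaranteed long-run regret per round is no smaller than $N^2/(2B)$. We determine how far this can be lowered when all mean rewards are affine in one shared $d$-dimensional context. Suppose that rounds are i.i.d., at most $L\le N/m$ different sets of available arms occur, the quotas have a fixed multiplicative slack, $N\ge 2m$, and $B$ exceeds a constant times $N\log^2N$. For each fixed $d\ne2$, the minimax long-run regret is then $\Theta\big(\frac{m^2L}{B}(\frac{N}{mL})^{\max\{0,\,1-2/d\}}\big)$. For $d=2$ our bounds differ by a squared logarithm. The lower bound holds even for a player who knows the future. The upper bound comes from a learning algorithm in which similar arms pool their deficits. An example shows that CLFC can miss the optimum by a factor of order $N$, however its control parameter is tuned.**

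***Index Terms*—Contextual Bandits, Combinatorial Bandits, Sleeping Bandits, Fairness, Lower Bounds, Optimal Transport**

## I. Introduction

In a multi-armed bandit (MAB) problem, a player repeatedly chooses among arms whose rewards must be learnt. A recommendation platform adds three requirements to this model. It displays several items at once, it cannot display every item to every user, and it may have promised each item a minimum display frequency. The resulting model is the combinatorial sleeping bandit with fairness constraints [2].

The work [1] adds contextual information and proposes the algorithm CLFC, which ranks arms by their virtual queue length plus $V$ times a reward estimate. With unit arm weights, its time-average regret bound tends to $N/(2V)$. Its backlog bound is $B=(N/2+Vm)/\phi$, where $\phi\le m/N$ is the additive slack of the quotas. Since $B\ge NV$, the guaranteed regret is at least $N^2/(2B)$. This part of the regret does not shrink with time, and [1] attributes it to the lack of offline information.

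That bound makes no use of the geometry of the contexts. Yet if many arms respond linearly to a few user features, then many arms are near substitutes. One arm's surplus should be able to cover another's deficit at little cost.

In this paper, we quantify this effect. Assume that rounds are i.i.d., that all arms see the same $d$-dimensional context, and that the available set takes at most $L$ values. Assume also that $N\ge2m$ and that the quotas stay feasible when multiplied by $1+\epsilon$. Put

$$L_0=\min\{L,N/m\},\qquad K=\frac{N}{mL_0},\qquad \Gamma=m^2L_0K^{\max\{0,\,1-2/d\}}.\tag{1}$$

We prove that for $B\ge C_0N(\ln^2N+1/\epsilon)$, the minimax long-run regret at backlog $B$ has order $\Gamma/B$. The implied constants depend only on $d$ and $\epsilon$, and for $d=2$ the upper bound has an extra factor $\log^2(2K)$.

When all arms are always available, the coefficient $N^2$ of [1] thus falls to $m^2(N/m)^{1-2/d}$ for $d\ge3$ and to $m^2$ for $d=1$. It can fall no further, even with complete offline information. Our results concern the limit of infinitely many rounds. We do not improve the vanishing learning term of [1].

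Section II reviews earlier work and Section III states the problem. Section IV describes the algorithm, and Section V proves the bounds. Section VI discusses applications and compares with CLFC. Section VII concludes.

## II. Related Work

The fairness model comes from [2]. CLFC [1] combines it with LinUCB [3] and the drift-plus-penalty method [4]. Later algorithms for constrained contextual bandits obtain $\widetilde O(\sqrt T)$ regret with no cumulative violation by tightening the constraints [5], [6], a device that we also use. A cumulative constraint lets an early surplus pay for a later shortfall, so these results do not give a queue bound that is uniform in time.

Tradeoffs between cost and queue length were studied by Berry and Gallager [7]. Huang and Neely [8] showed that drift-plus-penalty queues stay near $V$ times a Lagrange multiplier, and this effect underlies our example in Section VI. For a single queue, an inverse tradeoff at corner points of the cost function appears in [9]. These works fix the system and let the backlog grow. Our question is how the coefficient of $1/B$ depends on the number of queues and on their geometry.

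The closest techniques come from dynamic matching. Kanoria [10] matches uniformly distributed supply and demand under a distance cost, using a dyadic hierarchy with a reserve at each scale; see also [11] for the line. We borrow this multiscale design. Chen et al. [12] study feature-based matching values with a finite pool of suppliers. The exponent $2/d$ is known from empirical optimal transport with smooth costs, where it holds for $d\ge5$ and sampling noise dominates in lower dimensions [13], [14]. In our problem the critical dimension is two.

Our contexts have an arbitrary unknown law, and each round selects a set of distinct arms. To handle the arbitrary law, we build the hierarchy in Minty's coordinates [15], as used in transport theory by [16]. To handle sets of arms, we introduce an exchange lemma and a decomposition of all the deficits into $O(N)$ scalar counters.

## III. Problem Formulation

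### A. Model and Fairness Constraints

There are $N\ge2m$ arms. In round $t=0,1,\dots$, the player sees a context $x_t$ and a set $M_t$ of available arms, called the *menu*. She plays at most $m$ arms of $M_t$ and observes their rewards. Let $y_t\in\{0,1\}^N$ indicate the arms played.

Arm $a$ has a known quota $f_a\ge 0$. As in [1], its queue obeys $Q_{0,a}=0$ and $Q_{t+1,a}=\max\{Q_{t,a}-y_{t,a}+f_a,0\}$. Equivalently,

$$Q_{t,a}=\max_{0\le t'\le t}\sum_{t'\le\tau<t}(f_a-y_{\tau,a}),\tag{2}$$

the largest shortfall over a window ending at $t$. The *backlog* of an algorithm is

$$\bar Q=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_a\mathbb E\,Q_{t,a}.$$

A *stationary policy* chooses its arms by a fixed randomized function of $(x_t,M_t)$. Let $\mathbb C$ be the set of vectors dominated by the selection rates of some stationary policy. We assume $(1+\epsilon)f\in\mathbb C$, where $0<\epsilon\le1$.

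### B. Contextual Information

The triples of context, menu and reward vector are i.i.d. with an unknown law. We have $x_t\in\mathbb R^d$ and $\|x_t\|\le1$. The menu takes at most $L$ values and may be correlated with the context. The reward of an available arm $a$ lies in $[0,1]$. Given $(x_t,M_t)$, its mean is

$$r_a(x_t)=c_a+\theta_a^Tx_t,\qquad\|\theta_a\|\le1,$$

with $c_a$ and $\theta_a$ unknown. Up to scaling, this is the model of [1] when each feature vector concatenates user features with fixed item features. Arm weights at most one can be absorbed into the rewards.

### C. Regret

Let $\mathrm{OPT}$ be the supremum of the mean reward per round over stationary policies with rates at least $f$. The *long-run regret* of an algorithm is

$$R=\limsup_{T\to\infty}\Big(\mathrm{OPT}-\frac1T\sum_{t<T}\mathbb E\sum_ay_{t,a}r_a(x_t)\Big).$$

Fix $N,m,d,L,\epsilon$. Among algorithms with $\bar Q\le B$ on every instance, let $R^*(B)$ be the infimum of the worst-case long-run regret.

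We write $e_a$ for a unit vector. Vector inequalities and absolute values are coordinatewise. Unsubscripted $O(\cdot)$ hides absolute constants.

## IV. CLPD: Online Learning Algorithm

We call the algorithm Contextual Learning with Pooled Deficits (CLPD). It follows an optimal plan for slightly raised quotas. When a counter strays too far, it corrects the counter by exchanging arms between similar rounds.

Let $J$ be the largest integer with $2^{dJ}\le K$, and set

$$\gamma=B^{-2},\qquad \eta=\frac{2^{12}mL_0}{B},\qquad\beta=\frac1{160(J+1)},\qquad\Lambda=\sum_{j=0}^J2^{j(d/2-1)}.$$

We assume

$$B\ge C_0N(\ln^2N+1/\epsilon)\tag{3}$$

for a large absolute constant $C_0$. Since $1\le mL_0\le N$ and $J\le\log_2N$, this gives

$$\eta\le\epsilon/10,\qquad\gamma\le\min\{\eta/16,\beta/8\},\qquad192N\beta^{-1}\ln B\le B/8.\tag{4}$$

**Estimation.** Round each context to a nearest point $\hat x$ of a finite $(\gamma/3)$-net of the unit ball, and call $(\hat x,M)$ the *type* of the round. Independently in each round, with probability $\gamma/3$, CLPD explores by playing one uniformly random available arm, if there is one. We record $y_t=0$ in these rounds, which only overstates the queues and the regret.

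Epochs start at $t_0=0$, $t_1=1$ and $t_{k+1}=\lceil(1+1/\eta)t_k\rceil$. At the start of an epoch, let $\hat\mu$ be the empirical law of the types. For each arm, fit $\hat r_a(x)=\hat c_a+\hat\theta_a^Tx$ with $\|\hat\theta_a\|\le1$. The fit minimizes the largest deviation, over sampled types, from the arm's average exploration reward.

**Planning.** In the fitted model, maximize the mean reward over stationary policies that play exactly $\min\{m,|M|\}$ arms and have rates at least $(1+3\eta)f$. This is a finite linear program. If it is infeasible, or a type has not been seen before, CLPD plays nothing outside exploration rounds.

An optimal solution is a law $P$ on *scenarios* $\xi=(x,M,U)$, where $x$ is a net point and $U$ is the set played. We keep only scenarios of positive probability. Let $w=\mathbb E_P\mathbf 1_U$. Let $\lambda\ge0$ be optimal multipliers for the quotas, with $\lambda_a=0$ when $f_a=0$.

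Define the *score* $s_a(x)=\hat r_a(x)+\lambda_a$. By duality, $U$ consists of highest-scoring arms of $M$. Choose a threshold $\tau(\xi)$ that separates the scores in $U$ from those in $M\setminus U$, and put $g_a(\xi)=|s_a(x)-\tau(\xi)|$.

**Cells.** Give each scenario the Minty coordinate

$$z(\xi)=x+\frac1m\sum_{a\in U}\hat\theta_a\in[-2,2]^d.$$

For $0\le j\le J$, partition $[-2,2]^d$ into $2^{dj}$ nested dyadic cubes. A *level-$j$ cell* is a nonempty set consisting of all scenarios with a given menu whose coordinates lie in a given cube. The cells form a forest with at most $L$ roots. If $L>N/m$, we use no cells at all.

**Lemma 1.** *If $\xi=(x,M,U)$ and $\xi'=(x',M,U')$ lie in one level-$j$ cell, then*

$$\sum_{a\in U\triangle U'}\big(g_a(\xi)+g_a(\xi')\big)\le D_j:=4dm\,4^{-j}.$$

*Proof.* Since $|U\setminus U'|=|U'\setminus U|$, the thresholds cancel. The left side therefore equals $m(x-x')^Tq$, where $q=\frac1m(\sum_{U}\hat\theta_a-\sum_{U'}\hat\theta_a)$. Moreover,

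$$(x-x')^Tq\le\tfrac14\|x-x'+q\|^2=\tfrac14\|z(\xi)-z(\xi')\|^2\le4d\,4^{-j}.\qquad\square$$

**Moves.** A *move* assigns to each scenario a vector $\Delta(\xi)$ supported on $M$. The vector sums to zero, is nonpositive on $U$, and is nonnegative elsewhere. We associate three quantities with a move:

- its *effect* $\mathbb E_P\Delta$;
- its *load* $|\Delta_a(\xi)|$ at each pair $(\xi,a)$;
- its *cost* $\mathbb E_P\sum_ag_a|\Delta_a|$.

The signs are fixed, so all three add under nonnegative combinations of moves.

If all loads are at most one, then $\mathbf 1_U+\Delta(\xi)$ lies in $[0,1]^M$ and sums to $|U|$. It is therefore the vector of marginals of a random subset of $M$ of size $|U|$. Playing that subset lowers the mean total score by exactly the cost.

For a cell $u$, define

$$\kappa_{u,a}=\min\{P(u,\ a\in U),\ P(u,\ a\notin U)\},\qquad h_u=\kappa_u/\|\kappa_u\|_1,$$

with $h_u=0$ if $\kappa_u=0$. The next lemma is proved in Appendix A.

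**Lemma 2.** *For each level-$j$ cell $u$ and each ordered pair of arms $(a,a')$, there is a move $\Delta^{u,a,a'}$ that vanishes outside $u$ and has effect $h_{u,a}\kappa_{u,a'}(e_{a'}-e_a)$. The sum of these moves over all pairs has loads at most $80$ and cost at most $24P(u)D_j$.*

**Accounts.** A minimum of two additive set functions is superadditive. Hence

$$\kappa_u=\sum_{u'\text{ child of }u}\kappa_{u'}+\sum_a\psi_{u,a}e_a\qquad\text{with }\psi_{u,a}\ge0.\tag{5}$$

Call the summands the *pieces* of $u$. The sum of $\kappa_u$ over any one level is at most $w$. In particular, $\Psi_a:=\sum_u\psi_{u,a}=\sum_{u\text{ root}}\kappa_{u,a}\le w_a$.

Table I lists the *accounts* of CLPD. Account $i$ has mass $F_i=\|k_i\|_1$, and accounts of mass zero are omitted. Note that $k_i\le w$ and $F_i\le n_i$.

TABLE I: Accounts

| Account $i$ | Weight $k_i$ | Direction $v_i$ | Range $n_i$ | Kind |
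|---|---|---|---|---|
| Non-root cell $u$ | $\kappa_u$ | $h_u-h_{\mathrm{parent}(u)}$ | $m$ | controlled |
| Arm $a$ | $\Psi_ae_a$ | $e_a-\sum_u\psi_{u,a}h_u/\Psi_a$ | $1$ | controlled |
| Root $u$ | $\kappa_u$ | $h_u$ | $m$ | free |
| Remainder of arm $a$ | $(w_a-\Psi_a)e_a$ | $e_a$ | $1$ | free |

By (5), the cell and root accounts contribute $\sum_u\psi_{u,a}h_u$ to $\sum_ik_{i,a}v_i$. Adding the other accounts gives $\sum_ik_{i,a}v_i=w_ae_a$. Thus every $y$ supported on $\{a:w_a>0\}$ satisfies

$$y=\sum_iZ_i(y)v_i,\qquad Z_i(y):=\sum_{a:w_a>0}k_{i,a}y_a/w_a.\tag{6}$$

Each piece has an owner. The piece $\kappa_{u'}$ belongs to the account of cell $u'$, and $\psi_{u,a}e_a$ belongs to the account of arm $a$. For a controlled account, $F_iv_i$ is the sum of $k-\|k\|_1h_u$ over its pieces $k$, where $u$ is the cell of which $k$ is a piece. Consequently,

$$\sum_{i\text{ free}}F_iv_i=w,\qquad\sum_{i\text{ controlled}}F_i|v_i|\le2\sum_u\kappa_u\le2(J+1)w.\tag{7}$$

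For a piece $k$ of $u$, and with $0/0=0$, the two moves

$$\sum_{a,a'}\frac{k_{a'}}{\kappa_{u,a'}}\Delta^{u,a,a'}\qquad\text{and}\qquad\sum_{a,a'}\frac{k_a}{\kappa_{u,a}}\Delta^{u,a,a'}$$

have effects $\pm(k-\|k\|_1h_u)$. Summing over the pieces of a controlled account gives moves $\Delta_i^{\pm}$ with effects $\pm F_iv_i$.

By (5), all these moves together use each $\Delta^{u,a,a'}$ with total coefficient at most two. Their total load is thus at most $160(J+1)=1/\beta$. Their parts built in level-$j$ cells have total cost at most $48D_j$.

**Arm selection.** The *level* of a controlled account is the smallest level of a cell in which it owns a nonzero piece. An account of level $j$ gets the threshold

$$b_i=n_ib^{(j)},\qquad b^{(j)}=\frac{2^{-j(d/2+1)}B}{2^{d+7}mL\Lambda}.$$

Every account has a counter $X_{t,i}$. For a controlled account with $|X_{t,i}|>b_i$, set $\sigma_{t,i}=-\mathrm{sign}(X_{t,i})$. In all other cases set $\sigma_{t,i}=0$. CLPD applies the move $\beta\sum_{i:\sigma_{t,i}\ne0}\Delta_i^{\sigma_{t,i}}$, whose loads are at most one. By (7), the planned rates are

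$$w_t=w+\beta\sum_i\sigma_{t,i}F_iv_i\le2w.$$

The counters are updated by

$$X_{t+1,i}=X_{t,i}+Z_i(y_t)-Z_i(w_t)+\beta\sigma_{t,i}F_i.\tag{8}$$

Only arms with $w_a>0$ are recorded as played, because $w_t\le2w$. So (6) gives the key identity

$$y_t-w=\sum_i(X_{t+1,i}-X_{t,i})v_i.\tag{9}$$

**Algorithm 1** Contextual Learning with Pooled Deficits (CLPD)

1. At the start of each epoch, fit the model and solve the linear program. Build the accounts and set all counters to zero.
2. In each round, compute $\sigma_t$ and observe the type.
3. With probability $\gamma/3$, explore. Otherwise, draw $\xi$ from $P$ given the type and play a set with marginals $\mathbf 1_U+\beta\sum_{i:\sigma_{t,i}\ne0}\Delta_i^{\sigma_{t,i}}(\xi)$.
4. Update every counter by (8).

## V. Theoretical Results

Call an epoch *good* if, at its start, every type of positive probability satisfies two conditions:

- the ratio of its true to its empirical probability is within $\gamma/3$ of one;
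- every arm in its menu has an average exploration reward on that type within $\gamma/3$ of its mean.

There are finitely many types. By Hoeffding's inequality, epoch $k$ is bad with probability exponentially small in $t_k$, at an instance-dependent rate.

In a good epoch, the true parameters fit the averages to within $2\gamma/3$, so the fitted parameters do too. Hence $|\hat r_a(\hat x)-r_a(x)|\le2\gamma$ for available arms. Also, each type occurs without exploration with probability within a factor $1\pm\gamma$ of its $\hat\mu$-probability. Therefore

$$\big|\mathbb E[y_t\mid\text{past}]-w_t\big|\le\gamma w_t.\tag{10}$$

Any true stationary policy can be padded to full size and averaged within each type. In the fitted model, the result has at least $1-\gamma$ times the original rates and loses at most $O(\gamma m)$ in reward. By (4), a policy that supports $(1+\epsilon)f$ thus has fitted rates at least

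$$(1+3\eta+\epsilon/2)f.\tag{11}$$

In particular, the linear program is feasible in a good epoch.

The following lemma is proved in Appendix B.

**Lemma 3.** *Condition on the history at the start of a good epoch, and measure time from that start. For every $t$ up to the length of the epoch:*

*(a) For a free account, $W_{t,i}=\max_{t'\le t}\big(X_{t',i}-X_{t,i}-\frac\eta2F_i(t-t')\big)$ has mean at most $128n_i/\eta$.*

*(b) For a controlled account, $W'_{t,i}=\max_{t'\le t}\big(|X_{t',i}|-\eta\beta F_i(t-t')\big)$ has mean at most $b_i+16n_i\beta^{-1}\ln B$.*

*(c) For a controlled account, $\beta\sum_{\tau<t}\Pr(\sigma_{\tau,i}\ne0)\le31n_it/b_i$.*

### A. Fairness Constraint Satisfaction

**Theorem 1.** *Under (3), on every instance of Section III, CLPD satisfies $\limsup_{t\to\infty}\sum_a\mathbb E\,Q_{t,a}\le B$. In particular, $\bar Q\le B$ and every quota is met in the long run.*

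*Proof.* We first count the accounts. In any cell $u$, at most $2m$ arms have $P(a\in U\mid u)>1/2$. Call these arms *heavy* in $u$.

If there are cells, a remainder account exists only for an arm that is heavy in some root. If there are none, there are at most $N=mL_0$ accounts, all of range one. In both cases,

$$\sum_{i\text{ free}}n_i\le3mL_0.$$

There are at most $2N/m$ non-root cells, so $\sum_{i\text{ controlled}}n_i\le3N$.

Suppose $u$ has level $j<J$ and $a$ is heavy in no child of $u$. Then $\kappa_{u,a}$ is the sum of its values on the children, so $\psi_{u,a}=0$. It follows that the controlled accounts of level $j$ have total range at most $3mL2^{d(j+1)}$. The same bound holds for $j=J$, because $N<mL2^{d(J+1)}$. Thus

$$\sum_{i\text{ controlled}}b_i\le\sum_{j=0}^J3mL2^{d(j+1)}b^{(j)}=\frac{3B}{128}.\tag{12}$$

Next, let $Q^\circ$ be a queue vector that starts empty at the beginning of an epoch, has arrivals $(1+\eta)f$, and is served by $y_t$. In a good epoch, $(1+\eta)f\le(1-\eta)w$. By (2) and (9),

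$$Q^\circ_{t,a}\le\max_{t'\le t}\Big(\sum_i(X_{t',i}-X_{t,i})v_{i,a}-\eta(t-t')w_a\Big).$$

By (7),

$$\eta w\ge\frac\eta2\sum_{i\text{ free}}F_iv_i+\eta\beta\sum_{i\text{ controlled}}F_i|v_i|.$$

Free directions are nonnegative, and $|X_{t,i}|\le W'_{t,i}$ for controlled accounts. Therefore

$$Q_t^\circ\le\sum_{i\text{ free}}W_{t,i}v_i+2\sum_{i\text{ controlled}}W'_{t,i}|v_i|.$$

Free directions have $\ell_1$-norm one, and controlled directions have norm at most two. Lemma 3, (4) and (12) now give

$$\mathbb E\|Q^\circ_t\|_1\le\frac{384mL_0}{\eta}+\frac{3B}{32}+192N\beta^{-1}\ln B\le\frac{3B}8.\tag{13}$$

Finally, return to absolute time. For $t_k\le t\le t_{k+1}$, (2) gives

$$Q_t\le Q_t^\circ+\big(Q_{t_k}-\eta(t-t_k)f\big)^+.$$

The last term vanishes at $t=t_{k+1}$, since $Q_{t_k}\le t_kf$. Hence $Q_t$ is at most the current $Q^\circ_t$ plus the final value of $Q^\circ$ in the previous epoch. Bad epochs contribute $o(1)$ in expectation, since their queues are at most linear in $t_k$. So $\mathbb E\|Q_t\|_1\le3B/4+o(1)$. $\square$

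### B. Regret Upper Bound on Reward

**Theorem 2.** *Under (3), on every instance of Section III, CLPD has*

$$R\le O\Big(\frac{m^2L_0}{B}\Big(d2^d\Lambda^2+\frac1\epsilon\Big)\Big).$$

*Here $\Lambda^2=O(1)$ for $d=1$, $\Lambda^2=O(\log^2(2K))$ for $d=2$, and $\Lambda^2=O(K^{1-2/d})$ for $d\ge3$.*

*Proof.* Consider the first $H$ rounds of a good epoch, and let $\widehat{\mathrm{OPT}}$ be the value of its linear program. In the fitted model, the mean reward in round $t$ is

$$\widehat{\mathrm{OPT}}-\mathrm{cost}_t-\lambda^T(w_t-w),\tag{14}$$

where $\mathrm{cost}_t$ is the cost of the move applied. The true conditional mean reward is at least (14) minus $O(\gamma m)$. We bound the three terms in turn.

*The value.* Take any stationary policy that meets the quotas. Mix it with a policy supporting $(1+\epsilon)f$, giving the latter weight $6\eta/\epsilon$. The fitted rates of the mixture are at least $(1-\gamma)(1+6\eta)f\ge(1+3\eta)f$. Hence

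$$\widehat{\mathrm{OPT}}\ge\mathrm{OPT}-6\eta m/\epsilon-O(\gamma m).$$

*The moves.* Let $C_i$ be the sum of the costs of $\Delta_i^+$ and $\Delta_i^-$. An account of level $j$ uses only cells of level at least $j$, and $b^{(j)}$ decreases in $j$. By Lemma 3(c),

$$\frac1H\sum_{t<H}\mathbb E\,\mathrm{cost}_t\le31\sum_i\frac{n_iC_i}{b_i}\le31\sum_{j=0}^J\frac{48D_j}{b^{(j)}}=O\Big(\frac{d2^dm^2L\Lambda^2}{B}\Big).$$

If $L>N/m$, there are no moves and this term is zero.

*The multipliers.* Fitted rewards of available arms lie in $[-1,2]$. Evaluating the Lagrangian at the policy of (11) gives $\frac\epsilon2\lambda^Tf\le3m$. By complementary slackness, $\lambda^Tw\le12m/\epsilon$. The same inequality bounds $\|\lambda\|_\infty$ by a constant that depends on $f$ but not on the epoch.

For a controlled account, (8) and (10) give

$$\Big|\mathbb E\sum_{t<H}\beta\sigma_{t,i}F_i\Big|\le\mathbb E|X_{H,i}|+2\gamma F_iH.$$

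Use (7), and bound $\sum_i\mathbb E|X_{H,i}|$ as in (13). This yields

$$\sum_{t<H}\mathbb E\,\lambda^T(w_t-w)\le\|\lambda\|_\infty B+4\gamma(J+1)H\lambda^Tw\le\|\lambda\|_\infty B+O\Big(\frac{mH}{\epsilon B}\Big).$$

The number of epochs before time $T$ is logarithmic in $T$, and the expected total length of the bad epochs is finite. Summing over epochs and dividing by $T$ proves the bound. The estimates of $\Lambda$ follow from its definition and $2^{dJ}\le K$. $\square$

**Remark.** Each finer level has up to $2^d$ times as many cells, while the bound on its exchange cost is four times smaller. The coarsest level dominates for $d<2$ and the finest for $d>2$.

### C. Regret Lower Bound

**Lemma 4.** *Suppose $n$ arms each have quota $p\in(0,1/2]$. Suppose each has a "home" event that occurs with probability $p$, independently across rounds. Consider any selection rule, possibly depending on the future, under which these arms have total backlog at most $nb$, where $b\ge1$. Then their expected number of plays away from home per round has lower limit at least $np/(129b)$.*

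*Proof.* Let $H=\lceil128b^2/p\rceil\le129b^2/p$. Fix an arm and a window $[t,t+H)$. Let $S$ count its home rounds in the window and $A$ its plays away from home. By (2),

$$Q_{t+H,a}+A\ge(pH-S)^+.$$

The binomial variable $S$ has variance $\varsigma^2\ge64b^2$ and fourth central moment at most $3\varsigma^4+\varsigma^2\le4\varsigma^4$. Hölder's inequality gives $\mathbb E|S-pH|\ge\varsigma/2$. Hence $\mathbb E(pH-S)^+\ge\varsigma/4\ge2b$.

Sum over the $n$ arms and average over $t$. The queues contribute at most $nb$ in the limit, and each play lies in at most $H$ windows. The rate of plays away from home is therefore at least $nb/H$. $\square$

**Theorem 3.** *For all $N\ge2m$ and $d,L\ge1$, there is an instance of Section III with $2f\in\mathbb C$ that has the following property. For every $B\ge N$, every selection rule with $\bar Q\le B$ has $R\ge2^{-18}\Gamma/B$. This holds even if the rule knows the instance and all future rounds.*

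*Proof.* Let $L_1=\min\{L,\lfloor N/(2m)\rfloor\}\ge L_0/4$. For $d\ge3$, let $K_1=\lfloor N/(2mL_1)\rfloor\ge K/4$. For $d\le2$, let $K_1=1$. By a volume argument, the unit ball contains points $x^0,\dots,x^{K_1}$ at mutual distances at least $\delta=(K_1+1)^{-1/d}$. Note that $\delta^2\ge K_1^{-2/d}/4$.

For $1\le j\le L_1$ and $1\le k\le K_1$, form a group $G_{j,k}$ of $m$ arms attached to the point $x^k$. Give each of these $n=mL_1K_1\le N/2$ arms the quota $p=1/(2L_1K_1)$. The remaining arms, at least $m$ in number, form a group $G_0$ attached to $x^0$ with zero quotas. An arm attached to $x^k$ has the deterministic reward

$$\frac12+\frac{2x^Tx^k-\|x^k\|^2}{8}=\frac12+\frac{\|x\|^2-\|x-x^k\|^2}{8}.$$

Menu $j$ is $G_0\cup\bigcup_kG_{j,k}$, and the $L_1$ menus are equally likely. Independently of the menu, the context is $x^0$ with probability $1/2$ and each other point with probability $1/(2K_1)$. Playing a uniformly random group $G_{j,k}$ of the current menu shows that $2f\in\mathbb C$.

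Say that the arms of $G_{j,k}$ are at home when the menu is $j$ and the context is $x^k$. The policy that plays $m$ available arms attached to the current context meets all quotas and maximizes every round's reward. It therefore attains $\mathrm{OPT}$. Each play away from home loses at least $\delta^2/8$ against this policy.

Apply Lemma 4 with $b=B/n$ and $np=m/2$. We obtain

$$R\ge\frac{\delta^2}{8}\cdot\frac{mn}{258B}\ge\frac{m^2L_1K_1^{1-2/d}}{8256\,B}\ge\frac{\Gamma}{2^{18}B}.\qquad\square$$

**Corollary 1.** *Under (3), $R^*(B)=\Theta_{d,\epsilon}(\Gamma/B)$ for $d\ne2$. For $d=2$,*

$$2^{-18}\,\Gamma/B\le R^*(B)\le O_\epsilon\big(\Gamma\log^2(2K)/B\big).$$

**Remark.** The gain requires a shared context. Take the construction above with $L_1=1$ and $K_1=\lfloor N/(2m)\rfloor$. Give each arm its own scalar feature, equal to one when its point is drawn and zero otherwise, and let its reward equal that feature. This is allowed in [1]. Each play away from home now loses one, so Lemma 4 gives $R=\Omega(mN/B)$ with one-dimensional features and no sleeping.

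## VI. Performance Evaluation

Our evaluation is analytical; we report no simulations.

### A. Applications

In product recommendation, the context describes the user, and the menus may be the catalogs of $L$ markets. Let $b=B/N$ be the permitted backlog per product. Fix $d\ge3$ and $\epsilon$, and assume (3) and $L\le N/m$. By Corollary 1, the minimax loss per display slot has order

$$\frac1b\Big(\frac{mL}{N}\Big)^{2/d}.$$

At a given backlog per product, a larger catalog thus makes fairness cheaper. In the worst case the benefit disappears once there are $N/m$ markets.

### B. Comparison with CLFC

The gap between CLFC and the optimum is not only a matter of analysis. The following result is proved in Appendix C.

**Proposition 1.** *Let $m=d=L=1$ and $N\ge4$, and let $\alpha\ge1$ be the confidence parameter of CLFC. There is an instance with $2f\in\mathbb C$ such that, for every $V>0$ and $B\ge N$, if CLFC has $\bar Q\le B$ then it has $R=\Omega(N/(\alpha B))$.*

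Under (3), CLPD has backlog at most $B$ and regret $O(1/B)$ on the same instance.

## VII. Conclusions

For i.i.d. shared contexts, fixed slack and backlog as in (3), we determined the order of the minimax long-run regret in every fixed dimension other than two. It is set by the context dimension and by the ratio $N/(mL)$. Offline information does not improve this order.

Three questions remain open. The first is the squared logarithm at $d=2$. The second concerns arms that sleep independently, as in the experiments of [1]. They generate many menus, so our theorem gives only $O_{d,\epsilon}(mN/B)$, which need not be tight for that class. The third is the learning transient. CLPD uses a fine net of contexts, and we have not tried to make its convergence fast.

## VIII. Appendix

### A. Proof of Lemma 2

Let $\nu_a=P(a\in U\mid u)\,P(a\notin U\mid u)$ and $\nu=\sum_a\nu_a$. If $\nu=0$, take all moves to be zero. Otherwise, draw $\xi_1,\dots,\xi_4$ independently from $P(\cdot\mid u)$, with sets $U_1,\dots,U_4$.

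These sets have equal size, so $\ell_{ik}=|U_i\setminus U_k|$ is symmetric and obeys the triangle inequality. Also, $\mathbb E\ell_{12}=\mathbb E\ell_{34}=\nu$.

A *transfer* from $\xi_k$ to $\xi_i$ acts on each arm of $U_k\setminus U_i$. It subtracts $1/\ell_{ik}$ at $\xi_k$ and adds $1/\ell_{ik}$ at $\xi_i$. It shifts one unit from one scenario to the other and changes no arm's total. By Lemma 1, the sum of its absolute changes, weighted by $g$, is at most $D_j/\ell_{ik}$.

For each $a\in U_1\setminus U_2$ and $a'\in U_4\setminus U_3$, remove $a$ at $\xi_1$ and add $a'$ at $\xi_3$. Then shift one unit from $\xi_3$ to $\xi_1$ as follows, where $\ell=\max\{\ell_{12},\ell_{34}\}$.

- If $\ell_{13}\ge\ell/2$, transfer directly.
- If $\ell_{13}<\ell/2$, make two transfers. Pass through $\xi_2$ when $\ell=\ell_{12}$, and through $\xi_4$ otherwise.

By the triangle inequality, every transfer used has $\ell_{ik}\ge\ell/2$.

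Let $A_i^{a,a'}$ be the resulting change at $\xi_i$, and let it be zero for all other pairs $(a,a')$. Each $A_i^{a,a'}$ sums to zero and has the signs required of a move at $\xi_i$. The sum $\sum_iA_i^{a,a'}$ equals $e_{a'}-e_a$ on an event of probability $\nu_a\nu_{a'}$ and is zero otherwise.

Now add over the $\ell_{12}\ell_{34}$ pairs. On any one arm, the removals put load at most $\ell_{34}$ at $\xi_1$, and the additions put load at most $\ell_{12}$ at $\xi_3$. The transfers put load at most $4\min\{\ell_{12},\ell_{34}\}$ at each $\xi_i$.

The total load is thus at most $5\ell_{34}$ at $\xi_1$ and $\xi_2$, and at most $5\ell_{12}$ at $\xi_3$ and $\xi_4$. In each case the bound is independent of the scenario in question, so its conditional mean given that scenario is $5\nu$.

By Lemma 1, the total $g$-weighted change is at most

$$\big(\ell_{34}+\ell_{12}+4\min\{\ell_{12},\ell_{34}\}\big)D_j,$$

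whose mean is at most $6\nu D_j$.

For $\xi\in u$, define

$$\widetilde\Delta^{a,a'}(\xi)=\frac1\nu\sum_{i=1}^4\mathbb E\big[A_i^{a,a'}\mid\xi_i=\xi\big],$$

and let it be zero outside $u$. This is a move with effect $P(u)\frac{\nu_a\nu_{a'}}{\nu}(e_{a'}-e_a)$. The sum over all pairs has loads at most $20$ and cost at most $6P(u)D_j$.

Finally, $P(u)\nu_a\le\kappa_{u,a}\le2P(u)\nu_a$, so $h_{u,a}\kappa_{u,a'}\le4P(u)\nu_a\nu_{a'}/\nu$. Multiplying each $\widetilde\Delta^{a,a'}$ by a suitable factor in $[0,4]$ gives the required moves. $\square$

### B. Proof of Lemma 3

Drop the index $i$, and write $\mathbb E_t$ for expectation given the past. Put $Z_t=Z_i(y_t)\in[0,n]$ and $z_t=Z_i(w_t)\in[0,2F]$. By (10),

$$|\mathbb E_tZ_t-z_t|\le2\gamma F,\qquad\mathbb E_tZ_t^2\le4nF.$$

For $\zeta\in\{\eta/2,\beta\}$, set $\chi=\zeta/(16n)$ and $q=\chi\zeta F\le1/16$. We have $\gamma\le\zeta/8$, and $e^s\le1+s+s^2$ for $|s|\le1$. Hence

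$$\mathbb E_te^{\pm\chi(Z_t-z_t)}\le\exp(2\chi\gamma F+4\chi^2nF)\le e^{q/2}.\tag{15}$$

Note also that $e^{-q/2}\le1-q/4$ and $e^{3q/2}-e^{-q/2}\le3q$. In (a) and (b) we find a nonnegative process with $Y_0\le1$ and

$$\mathbb E_tY_{t+1}\le(1-q/4)Y_t+3q.\tag{16}$$

By induction, such a process has $\mathbb EY_t\le12$ for all $t$.

*(a)* Take $\zeta=\eta/2$. Then $W_{t+1}=(W_t+z_t-Z_t-\zeta F)^+$. Let $Y_t=\cosh(\chi W_t)$. Removing the positive part can only increase the hyperbolic cosine, so (15) gives

$$\mathbb E_tY_{t+1}\le\tfrac12e^{\chi W_t-q/2}+\tfrac12e^{-\chi W_t+3q/2}.$$

This implies (16). By Jensen's inequality, $\mathbb EW_t\le\chi^{-1}\ln24\le128n/\eta$.

*(b)* Take $\zeta=\beta$ and $Y_t=e^{\chi(X_t-b)}$. If $X_t>b$, then $\sigma_t=-1$ and $\mathbb E_tY_{t+1}\le e^{-q/2}Y_t$. Otherwise, $Y_t\le1$ and $\mathbb E_tY_{t+1}\le e^{3q/2}Y_t$. So (16) holds.

Going back from $t$, split the times $t'\le t$ into blocks $k=0,1,\dots$ of length $\lceil1/q\rceil$, the earliest possibly shorter. On a block ending at $t''$, the process $Y_{t'}+3q(t''-t')$ is a nonnegative supermartingale with initial mean at most $15$. On block $k$ we have $\chi\eta\beta F(t-t')\ge\eta k$.

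Apply the maximal inequality on each block, and argue in the same way for $-X$. For $s\ge0$ this gives

$$\Pr(W_t'>b+s)\le30\sum_{k\ge0}e^{-\chi s-\eta k}\le\frac{60}{\eta}e^{-\chi s}.$$

Therefore $\mathbb EW'_t\le b+\chi^{-1}(1+\ln(60/\eta))$. Since $\eta\ge2^{12}/B$, this is at most $b+16n\beta^{-1}\ln B$.

*(c)* The increment in (8) has conditional second moment at most $3(4nF+4F^2+F^2)\le27nF$. Thus

$$\mathbb E_tX_{t+1}^2-X_t^2\le27nF+4\gamma F|X_t|-2\beta F|X_t|\,\mathbf 1\{|X_t|>b\}.$$

We have $4\gamma\le\beta$. We also have $\gamma b\le1$ by (12), whose proof does not use this lemma. So the right side is at most $31nF-\beta Fb\,\mathbf 1\{\sigma_t\ne0\}$. Taking expectations and summing from $X_0=0$ proves (c). $\square$

### C. Proof of Proposition 1

All arms are always available. The context is $1$ with probability $1/4$ and $-1$ otherwise. Rewards are deterministic:

- arm 1 has reward $1/2+x/4$ and quota $1/4$;
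- arm 2 has reward $1/2-x/4$ and quota zero;
- the other $N-2$ arms, called *poor*, have reward $1/4$ and quota $1/(4(N-2))$.

The quotas sum to $1/2$, so $2f\in\mathbb C$. Playing the poor arms on one third of the rounds with $x=-1$, and the best arm otherwise, gives $\mathrm{OPT}=3/4-1/8$.

CLFC uses the features $\tilde x=(x,1)/\sqrt2$, for which the true parameters $\tilde\theta_a$ have norm at most one. It plays an arm maximizing $Q_{t,a}+Vp_{t,a}$, where $p_{t,a}$ is the LinUCB index with design matrix $A_{t,a}\succeq I$. Without noise, the ridge estimate is $\tilde\theta_a-A_{t,a}^{-1}\tilde\theta_a$. Since $\alpha\ge1$,

$$r_a(x_t)\le p_{t,a}\le r_a(x_t)+(1+\alpha)\|\tilde x_t\|_{A_{t,a}^{-1}}.\tag{17}$$

The chosen arm's queue is therefore within $D=(2+\alpha)V$ of the longest queue.

*The queues are bounded.* Consider a maximal run of rounds with $\max_aQ_{t,a}\ge2D+2$. At its start, $\sum_a(Q_{t,a}-D-1)^+\le N(D+2)$. In each round of the run, the chosen queue is at least $D+2$, so this sum falls by at least $1/2$. The run thus lasts at most $2N(D+2)$ rounds, during which a poor arm's queue grows by at most $D+2$.

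Hence poor queues never exceed $3D+5$. Arm 1 is chosen whenever its queue exceeds $4D+5$, so $Q_{t,1}\le4D+6$ always.

*The backlog limits $V$.* Each poor arm is played infinitely often. After $k$ plays of an arm on a context, the norm in (17) for that context is at most $k^{-1/2}$. So in all but finitely many of its plays, a poor arm has index at most $1/2$. The best arm always has index at least $3/4$. At these plays, the poor arm's queue must be at least $V/4$.

Eventually, then, every poor queue stays at or above $V/4-1$. If $\bar Q\le B$, it follows that $(N-2)(V/4-1)\le B$, and so $V\le12B/N$.

*The regret.* Bounded queues force the poor arms to be played at total rate at least $1/4$. This already costs $1/8$ per round against the reward $3/4$. Each play of arm 1 on $x=-1$ costs a further $1/2$. Lemma 4 with $n=1$, $p=1/4$ and $b=4D+6=O(\alpha B/N)$ gives $R\ge1/(1032\,b)=\Omega(N/(\alpha B))$. $\square$
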